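\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage{cite}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{Fair Range Summaries in the Plane: Nearly Tight Hardness for Fair Geometric Hitting Sets and Fair $\varepsilon$-Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fair geometric hitting set meets every query range and contains each group in a prescribed proportion. Zhou et al.~\cite{zhou} recently approximated the smallest such set within $O(\log\OPT)$ in every range space of bounded VC dimension. Without fairness, planar geometry removes this logarithm: halfplanes can be hit optimally in polynomial time, and disks admit an approximation scheme.

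We prove that with fairness almost the whole logarithm is necessary. For every $\eta>0$, fair geometric hitting set on $n$ points is NP-hard to approximate within $(\ln n)^{1-\eta}$ for halfplanes, for unit disks, and for unit squares. Unless NP has algorithms of running time $n^{O((\log\log n)^2)}$, the lower bound rises to $\Omega(\log n/(\log\log n)^3)$. These results hold under demographic parity with groups of equal size. They extend to approximate fairness, and to finding a smallest fair $\varepsilon$-net for the family of all halfplanes. We also show that the fraction of ranges missed by target-stratified sampling decays nearly as fast as any polynomial-time algorithm can guarantee. The ranges in our instances are the root-to-leaf paths of a tree, so all of the difficulty comes from the group ratios.
\end{abstract}

\section{Introduction}

A system that answers range queries from a small summary needs the summary to contain a record from every relevant range. When the ranges are listed in a workload, such a summary is a hitting set. When they are all ranges holding an $\varepsilon$ fraction of the data, it is an $\varepsilon$-net~\cite{hw}. In both cases one wants the summary to be as small as possible.

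Bounded VC dimension alone gives an $O(\log\OPT)$ approximation~\cite{bg}, and the shape of the queries usually gives much more. The problem is solvable exactly for halfplanes~\cite{lw}. It has a polynomial-time approximation scheme (PTAS) for disks and unit squares~\cite{mr}, and an $O(\log\log\OPT)$ approximation for axis-parallel rectangles~\cite{aes}. For disks, a constant ratio is possible even when the points have weights~\cite{var,cgks}.

Records often belong to groups, and a summary should then represent each group in the right proportion. Dehghankar et al.~\cite{dsa} formalized this requirement as the Fair Geometric Hitting Set (FGHS) problem and obtained the ratio $O(\log\OPT\cdot\log k)$ for $k$ groups. Zhou et al.~\cite{zhou} removed the factor $\log k$ by target-stratified sampling. At the level of VC dimension, the fair problem now has the same guarantee as the classical one. Neither algorithm uses the shape of the queries, which leaves the following question.

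\begin{quote}
Can the remaining logarithm be removed for simple geometric ranges, as it can without fairness?
\end{quote}

We show that it cannot, already for halfplanes. Even its exponent cannot be lowered unless $\mathrm P=\mathrm{NP}$.

\subsection{Contributions}

All our lower bounds hold for disjoint groups of equal size under demographic parity. The number of groups is part of the input. The groups have ample spare points, so the hardness does not come from a shortage of points or from divisibility.

\begin{itemize}
\item For halfplanes, unit disks, and unit squares, FGHS is NP-hard to approximate within $(\ln n)^{1-\eta}$ for every $\eta>0$ (Theorem~\ref{thm:np}). This remains true if every group is entitled to more than polylogarithmically many points, and if the output need only be approximately fair.

\item Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O((\log\log n)^2)})$, the best polynomial-time ratio is $\Omega(\log n/(\log\log n)^3)$ (Theorem~\ref{thm:quasi}). The ratio of~\cite{zhou} is within a factor $O((\log\log n)^3)$ of this bound.

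\item With $t$ times the optimal budget, target-stratified sampling misses an expected fraction of at most $e^{-t}$ of the ranges. For every constant $t\ge2$, it is NP-hard to miss less than a fraction $e^{-O(t\log^2t)}$ (Theorem~\ref{thm:miss}).

\item The first two bounds also hold for finding a smallest fair $\varepsilon$-net with respect to all halfplanes (Theorem~\ref{thm:net}), and for fair set cover by intervals on a line (Corollary~\ref{cor:cover}). In contrast, fair hitting of intervals has a $2$-approximation (Lemma~\ref{lem:line}).
\end{itemize}

Table~\ref{tab:main} places these results next to the known bounds. The FGHS bounds pass to every larger family, including disks and rectangles, and to halfspaces, balls and boxes in higher dimensions.

\begin{table*}[t]
\centering
\caption{Approximation ratios with and without fairness.}
\label{tab:main}
\footnotesize
\renewcommand{\arraystretch}{1.25}
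\begin{tabular}{lcccc}
\toprule
Setting & Without fairness & Fair, upper bound~\cite{zhou} & Fair, NP-hard (new) & Fair, sharper bound (new)\\
\midrule
Hitting halfplanes & exact~\cite{lw} & $O(\log\OPT)$ & $(\ln n)^{1-\eta}$ & $\Omega(\log n/(\log\log n)^3)$\\
Hitting unit disks or unit squares & PTAS~\cite{mr} & $O(\log\OPT)$ & $(\ln n)^{1-\eta}$ & $\Omega(\log n/(\log\log n)^3)$\\
Smallest $\varepsilon$-net for all halfplanes & exact~\cite{lw} & $O(\log\OPT)$ & $(\ln n)^{1-\eta}$ & $\Omega(\log n/(\log\log n)^3)$\\
Covering points by intervals & exact (greedy) & $O(\log\OPT)$ & $(\ln n)^{1-\eta}$ & $\Omega(\log n/(\log\log n)^3)$\\
\bottomrule
\end{tabular}

\vspace{1mm}
The last column assumes $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O((\log\log n)^2)})$. In every row $\OPT\le n$.
\end{table*}

\subsection{Related Work}

The closest works are~\cite{dsa,zhou}. The lower bound in~\cite{zhou} concerns the absolute size of a fair $\varepsilon$-net when the target ratios differ from the input proportions. It does not limit approximation ratios. To our knowledge, no superconstant hardness was known for FGHS on the families considered here. Inamdar et al.~\cite{ikkps} study the parameterized complexity of hitting sets with an upper bound for each group.

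Logarithmic and nearly logarithmic hardness is known in other models. Inamdar and Varadarajan~\cite{iv} prove it for partial cover by intervals, with the colors placed on the points to be covered. One interval then serves many colors and can encode an arbitrary set. Kasperski and Zieli\'nski~\cite{kz} prove it for min-max paths and cuts with many cost functions, by a quasi-polynomial self-composition of graphs. In FGHS a selected point has just one color, and the constraints must be planar ranges. For the packing problem of choosing one interval of each color with minimum overlap, Chuzhoy and Naor~\cite{cn} obtain $\Omega(\log\log n)$ hardness from layers of nested intervals.

Our proof borrows two ideas. The first is the tree of Pach, Tardos and T\'oth~\cite{ptt}, in which a set that contains no complete family of siblings must miss a path from the root to a leaf. The second is the use of many provers whose answers are pairwise inconsistent, which is due to Feige~\cite{feige} and was formulated for lists by Moshkovitz~\cite{mosh}. We turn the tree into a gadget that extracts a short list of labels, and we compose such gadgets through shared colors. These two steps are the new ingredients.

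\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the results that we quote. Sections~\ref{sec:tuples}--\ref{sec:cuts} reduce Label Cover to cutting a colored tree, and Section~\ref{sec:plane} places the tree in the plane. Sections~\ref{sec:fghs} and~\ref{sec:net} derive the bounds for FGHS and for fair $\varepsilon$-nets. Section~\ref{sec:line} treats the line, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Let $X$ be a set of $n$ points, partitioned into color classes $X_1,\dots,X_k$, and let $\mathcal R$ be a family of subsets of $X$, called ranges. We identify a planar region with the set of points of $X$ that it contains. We write $[k]$ for $\{1,\dots,k\}$. Given positive target ratios $\tau_1,\dots,\tau_k$ with sum $1$, a set $S\subseteq X$ is \emph{fair} if $|S\cap X_c|=\tau_c|S|$ for all $c\in[k]$.

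\begin{definition}[FGHS and fair $\varepsilon$-nets~\cite{dsa}]
FGHS is the problem of finding a smallest fair set that meets every range in $\mathcal R$. The size of this set is $\OPT$. A \emph{fair $\varepsilon$-net} is a fair set that meets every range with at least $\varepsilon n$ points.
\end{definition}

\begin{definition}[Balanced instance]
An instance is \emph{balanced} if $|X_c|=n/k$ and $\tau_c=1/k$ for all $c\in[k]$.
\end{definition}

Balanced instances are a special case of \emph{demographic parity} (DP), which means $\tau_c=|X_c|/n$.

The linear relaxation of FGHS minimizes $f=z(X)$ over $z\in[0,1]^X$ subject to
\begin{equation}\label{eq:lp}
z(R)\ge1\quad(R\in\mathcal R),\qquad z(X_c)=\tau_cf\quad(c\in[k]),
\end{equation}
where $z(Y)=\sum_{p\in Y}z_p$. Its optimum satisfies $f\le\OPT$. Target-stratified sampling~\cite{zhou} with sample size $\lambda$ draws $\tau_c\lambda$ independent points from each $X_c$ in proportion to $z$, and replaces duplicates by unused points of the same color. It relies on the \emph{feasibility convention} that each $\tau_c\lambda$ is an integer not exceeding $|X_c|$. For bounded VC dimension, a sample of size $O(\OPT\log\OPT)$ is a fair hitting set with constant probability~\cite{zhou}.

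\begin{definition}[Label Cover]
An instance $G$ consists of a bipartite multigraph $(U,W,E)$ without isolated vertices, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a partial function $\pi_e$ from $\Sigma$ to $\Sigma$ for each edge $e$. The endpoints of $e$ are $u(e)\in U$ and $w(e)\in W$. A labeling $\sigma:U\cup W\to\Sigma$ satisfies $e$ if $\pi_e(\sigma(u(e)))=\sigma(w(e))$. The largest fraction of edges satisfied by a labeling is $\val(G)$.
\end{definition}

The lower bounds use only the following two external results.

\begin{theorem}[Moshkovitz and Raz~\cite{mraz}]
\label{thm:mr}
There is a constant $\kappa\ge1$ with the following property. Given a 3SAT formula of size $\nu$ and $\gamma\in(0,1/2]$, one can construct, in time polynomial in $\nu$ and $\exp(\gamma^{-\kappa})$, a Label Cover instance $G$ with
\[
|E|\le(\nu/\gamma)^\kappa,\qquad \ln|\Sigma|\le\gamma^{-\kappa}.
\]
If the formula is satisfiable then $\val(G)=1$, and otherwise $\val(G)\le\gamma$.
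\end{theorem}

The $K$-fold repetition $G^{\otimes K}$ has vertex sets $U^K$ and $W^K$, edge set $E^K$, alphabet $\Sigma^K$, and coordinatewise projections. It has value $1$ if $G$ does.

\begin{theorem}[Dinur and Steurer~{\cite[Corollary~1.3]{ds}}]
\label{thm:ds}
If $\val(G)\le\gamma$, then $\val(G^{\otimes K})\le(4\gamma)^{K/4}$.
\end{theorem}

\section{Hardness of Fair Range Summaries}

Consider a rooted tree whose non-root nodes are colored, and a set $S$ of non-root nodes. A node is \emph{open} if neither it nor any of its ancestors is in $S$. The set $S$ is a \emph{cut} if no leaf is open. The \emph{load} of $S$ is the largest number of nodes of one color in $S$.

Fix a Label Cover instance $G$ and integers
\begin{equation}\label{eq:param}
b,s,t\ge2,\qquad \ell\ge1,\qquad s^\ell\ge2t .
\end{equation}
We build a tree that has a cut of load at most $b$ if $\val(G)=1$, and no cut of load at most $tb$ if $\val(G)$ is small.

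The tree is organized around families of nodes that we call \emph{teams}. If $\val(G)=1$, load $b$ suffices to leave at most one member of every team open. If $\val(G)$ is small, load $tb$ leaves some team entirely open. Each of $\ell$ rounds multiplies the size of the teams by $s$ and preserves both properties. At the end, one color is made responsible for closing all members of a team, which creates the gap.

Forcing one node to remain open costs a factor roughly exponential in $t$ in the size of the tree. Doing so separately for $t$ nodes would cost roughly $\exp(t^2)$ and give a gap of only about $\sqrt{\log n}$. We avoid this loss by using the same colors below all members of a team. The cost is then paid once for the whole team.

\subsection{Tuples with Disjoint Projections}
\label{sec:tuples}

We begin with a version of the list soundness used in~\cite{feige,mosh}.

\begin{lemma}
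\label{lem:tuples}
One can construct, in time polynomial in $|E|$ and $s$, a multiset $\mathcal Q$ of at most $4|E|(|E|+s)^2$ tuples $(e_1,\dots,e_s)\in E^s$ with the following properties.
\begin{enumerate}
\item[(a)] The edges of a tuple have the same endpoint in $W$. Every edge is the first entry of some tuple.
\item[(b)] Suppose $\val(G)\le(4st)^{-2}$. For $i\in[s]$ and $u\in U$, let $L_i(u)\subseteq\Sigma$ have at most $2t$ elements. Then, for at least half of the tuples, the $s$ sets $\pi_{e_i}(L_i(u(e_i)))$ are pairwise disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a prime $p$ between $\max(|E|,s)$ and $2\max(|E|,s)$. For each $w\in W$, map $\mathbb Z_p$ onto the edges at $w$ as evenly as possible by a function $\psi_w$. Each edge has at most $\lceil p/\deg w\rceil\le2p/\deg w$ preimages. For each $(e,x,y)\in E\times\mathbb Z_p^2$, put into $\mathcal Q$ the tuple with entries
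\[
e_i=\psi_{w(e)}(x+iy),\qquad i\in[s].
\]
The size bound and (a) follow directly.

For (b), fix $i\ne j$. Say that a pair $(e,e')$ \emph{collides} if $\pi_e(L_i(u(e)))$ meets $\pi_{e'}(L_j(u(e')))$. Let $\delta$ be the probability of a collision when $e$ is uniform in $E$ and $e'$ is uniform among the edges at $w(e)$.

Label each $u\in U$ by a random element of $L_i(u)$. Independently, let each $w\in W$ pick a random incident edge $e'$ and take the image under $\pi_{e'}$ of a random element of $L_j(u(e'))$. Undefined labels are set arbitrarily. Given that $w(e)$ picks an edge $e'$ for which $(e,e')$ collides, the edge $e$ is satisfied with probability at least $(2t)^{-2}$. Hence $\delta\le4t^2\val(G)$.

For uniform $x$ and $y$, the pair $(x+iy,x+jy)$ is uniform in $\mathbb Z_p^2$. So entries $i$ and $j$ of a uniform tuple collide with probability at most $4\delta$. The probability that any two entries collide is at most
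\[
\binom s2\cdot16t^2\val(G)\le\frac12 .\qedhere
\]
\end{proof}

\subsection{The Elimination Tree}

Let $F$ be the complete $2tb$-ary tree of depth
\[
D=\lfloor2t\ln|\Sigma|\rfloor+1,
\]
and let $A$ be its set of leaves. Each node $a$ of $F$ carries a list $\Lambda(a)\subseteq\Sigma$. The list of the root is $\Sigma$. At an internal node $a$, split $\Lambda(a)$ into $2t$ parts, possibly empty, whose sizes differ by at most one. Assign $b$ children to each part. The list of a child is $\Lambda(a)$ with its part removed.

\begin{lemma}
\label{lem:elim}
The lists have the following properties.
\begin{enumerate}
\item[(a)] Each label in the list of an internal node is absent from the lists of exactly $b$ of its children.
\item[(b)] The list of every leaf has fewer than $2t$ labels.
\item[(c)] Some leaf has an empty list.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds by construction. The choice of $D$ gives $(1-\frac1{2t})^D|\Sigma|<1$. If a list has $x$ labels, each part has at least $\lfloor x/(2t)\rfloor\ge(x-2t+1)/(2t)$ labels. So the size $x'$ of the list of any child satisfies
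\[
x'-(2t-1)\le\Bigl(1-\frac1{2t}\Bigr)\bigl(x-(2t-1)\bigr).
\]
Applying this $D$ times proves (b). Removing a largest part gives $x'\le(1-\frac1{2t})x$, and doing so $D$ times proves (c).
\end{proof}

\subsection{Teams and the Colored Tree}

\begin{definition}[Pattern]
A \emph{pattern} is an element $((e_1,\dots,e_s),a_1,\dots,a_s)$ of $\mathcal Q\times A^s$ for which the sets $\pi_{e_i}(\Lambda(a_i))$, $i\in[s]$, are pairwise disjoint. The set of patterns is $\mathcal P$. Different copies of a tuple in $\mathcal Q$ give different patterns.
\end{definition}

A \emph{team of rank $r$} is a sequence $g\in\mathcal P^r$. It has a member $v_{g,j}$ for each index $j\in[s]^r$. The members are nodes of the tree built by Algorithm~\ref{alg:tree}. A node may serve as a member several times, and it receives new children each time. We write $gP$ and $ji$ for sequences extended by one entry.

\begin{algorithm}[htbp]
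\caption{\textsc{Build-Colored-Tree}}
\label{alg:tree}
\begin{minipage}{0.95\linewidth}
\textbf{Input:} a Label Cover instance $G$ and integers $b,s,t,\ell$ satisfying~\eqref{eq:param}.

\textbf{Output:} a colored tree $T$.
\begin{enumerate}
\item Create a root. It is the only member of the team of rank $0$.
\item For $r=0,\dots,\ell-1$ and each $g\in\mathcal P^r$:
\begin{enumerate}
\item For each $j\in[s]^r$ and $u\in U$, attach a new copy of $F$ by identifying its root with $v_{g,j}$. Denote the copy of node $a$ by $\langle g,j,u,a\rangle$.
\item Whenever $a'$ is a child of $a$ in $F$, give $\langle g,j,u,a'\rangle$ the color $(g,u,a)$.
\item For each pattern $P=((e_1,\dots,e_s),a_1,\dots,a_s)$, each $j\in[s]^r$ and each $i\in[s]$, set
\[
v_{gP,\,ji}=\langle g,j,u(e_i),a_i\rangle .
\]
\end{enumerate}
\item For each $g\in\mathcal P^\ell$ and $j\in[s]^\ell$, attach $b$ new leaves of color $g$ to $v_{g,j}$.
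\end{enumerate}
\end{minipage}
\end{algorithm}

The essential point is that no color depends on the index $j$. Put
\begin{equation}\label{eq:phi}
\Phi=\ell\bigl(\ln|E|+st\ln|\Sigma|\ln(tb)\bigr).
\end{equation}

\begin{lemma}
\label{lem:size}
The tree $T$ has $\exp(O(\Phi))$ nodes and can be built in time $\exp(O(\Phi))$. Its leaves are exactly the nodes created in Step~3, and all have depth $\ell D+1$. Every internal node has at least two children.
\end{lemma}

\begin{proof}
We have $|\mathcal P|\le|\mathcal Q|(2tb)^{sD}$, and the patterns can be found by enumerating $\mathcal Q\times A^s$. There are $(s|\mathcal P|)^r$ pairs $(g,j)$ of rank $r$, and each receives at most $2|U|(2tb)^D$ new nodes. Since $|U|\le|E|$ and $D=O(t\ln|\Sigma|)$, the bounds on size and time follow.

Let $u\in U$ and $a\in A$. Take a tuple with $u(e_1)=u$, set $a_1=a$, and let $a_2,\dots,a_s$ all be a leaf with an empty list. This is a pattern. Therefore every leaf of every copy of $F$ is a member of a team of the next rank, and so receives at least $b\ge2$ children. Finally, members of rank $r$ have depth $rD$.
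\end{proof}

\subsection{Cuts of Small Load}
\label{sec:cuts}

\begin{lemma}[Completeness]
\label{lem:complete}
If $\val(G)=1$, then $T$ has a cut of load at most $b$.
\end{lemma}

\begin{proof}
Let $\sigma$ satisfy every edge. We choose $S$ rank by rank, so that every team $g$ has at most one index $j$ with $v_{g,j}$ open. This holds at rank $0$. Later choices are deeper in the tree and do not affect earlier ranks.

Let $g$ have rank $r<\ell$. If it has no open member, select nothing for $g$. No team $gP$ then has an open member. Otherwise, let $j$ be its open index. For each $u\in U$ and each internal node $a$ of $F$ with $\sigma(u)\in\Lambda(a)$, add to $S$ the nodes $\langle g,j,u,a'\rangle$ for which $a'$ is a child of $a$ and $\sigma(u)\notin\Lambda(a')$. By Lemma~\ref{lem:elim}(a), this uses the color $(g,u,a)$ exactly $b$ times.

If $\sigma(u)\notin\Lambda(a)$, then the path in $F$ from the root to $a$ has a first node whose list omits $\sigma(u)$, and its copy for $(g,j,u)$ is in $S$. Hence
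\[
\langle g,j',u,a\rangle\text{ is open}\ \Longrightarrow\ j'=j\text{ and }\sigma(u)\in\Lambda(a).
\]
Now take a pattern $P=((e_1,\dots,e_s),a_1,\dots,a_s)$, and let $w$ be the common endpoint of its edges. If $v_{gP,\,j'i}$ is open, then $j'=j$ and
\[
\sigma(w)=\pi_{e_i}\bigl(\sigma(u(e_i))\bigr)\in\pi_{e_i}(\Lambda(a_i)).
\]
The sets on the right are pairwise disjoint, so this holds for at most one $i$. Thus $gP$ has at most one open index.

For each team $g$ of rank $\ell$ that has an open index $j$, add the $b$ leaves attached for $(g,j)$. No leaf remains open, and no color has been used more than $b$ times.
\end{proof}

\begin{lemma}[Soundness]
\label{lem:sound}
Suppose $\val(G)\le(4st)^{-2}$. For every set $S$ of load at most $tb$, the fraction of leaves of $T$ that are open is at least $2^{-(sD+1)\ell-1}$. In particular, $S$ is not a cut.
\end{lemma}

\begin{proof}
Call a team \emph{intact} if all its members are open. The team of rank $0$ is intact. Fix an intact team $g$ of rank $r<\ell$. Call a node $a$ of $F$ \emph{clear for $u$} if $\langle g,j,u,a\rangle$ is open for every $j\in[s]^r$. Let $A_u$ be the set of leaves of $F$ that are clear for $u$.

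\smallskip
\textbf{Claim 1.} $|A_u|\ge2^{-D}|A|$ for every $u\in U$.

The root of $F$ is clear for $u$ because $g$ is intact. Let $a$ be an internal node that is clear for $u$. A child $a'$ fails to be clear only if $S$ contains $\langle g,j,u,a'\rangle$ for some $j$. All these nodes, over all $j$ and all children $a'$, have the one color $(g,u,a)$. So at most $tb$ of the $2tb$ children fail. The claim follows by induction on the depth.

\smallskip
\textbf{Claim 2.} The team $gP$ is intact for at least $2^{-sD-1}|\mathcal P|$ patterns $P$.

For all $i\in[s]$ and $u\in U$, choose $a_{i,u}\in A_u$ uniformly and independently, and set $L_i(u)=\Lambda(a_{i,u})$. These lists have fewer than $2t$ labels by Lemma~\ref{lem:elim}(b). By Lemma~\ref{lem:tuples}(b), in every outcome there are at least $|\mathcal Q|/2$ tuples for which
\[
P=\bigl((e_1,\dots,e_s),\,a_{1,u(e_1)},\dots,a_{s,u(e_s)}\bigr)
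\]
is a pattern. For each such $P$ the team $gP$ is intact, because $a_{i,u(e_i)}$ is clear for $u(e_i)$. A fixed pattern prescribes the values of $s$ independent choices, so by Claim~1 it arises with probability at most $(2^{-D}|A|)^{-s}$. Taking expectations, the number of patterns $P$ with $gP$ intact is at least
\[
\frac{|\mathcal Q|}2\bigl(2^{-D}|A|\bigr)^s\ge2^{-sD-1}|\mathcal P|,
\]
as claimed.

\smallskip
By Claim~2, a fraction at least $2^{-(sD+1)\ell}$ of the teams of rank $\ell$ are intact. Each team $g$ of rank $\ell$ has exactly $s^\ell b\ge2tb$ leaves of color $g$, and $S$ contains at most $tb$ of them. If $g$ is intact, the others are open.
\end{proof}

\subsection{From Trees to Planar Ranges}
\label{sec:plane}

From now on, $\mathcal F$ is any one of three families: closed halfplanes, closed unit disks, or closed axis-parallel unit squares.

Number the leaves of $T$ from left to right as $1,\dots,m$. If the leaves in the subtree of $v$ are $\alpha_v+1,\dots,\beta_v$, set $I_v=[\alpha_v,\beta_v]$. Put $\theta_i=i-\frac12$. Then $v$ lies on the path to leaf $i$ if and only if $\theta_i\in I_v$.

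\begin{lemma}
\label{lem:plane}
One can compute distinct points $p_v$, one for each non-root node $v$, and ranges $R_1,\dots,R_m\in\mathcal F$ such that $p_v\in R_i$ if and only if $\theta_i\in I_v$. All coordinates are rational numbers of $O(\log m)$ bits.
\end{lemma}

\begin{proof}
Let $x_v=(\alpha_v+\beta_v)/2$ and $h_v=(\beta_v-\alpha_v)/2\ge\frac12$.

\emph{Halfplanes.} Define $Q_\theta(x,y)=y-2\theta x+\theta^2$ and $p_v=(x_v,\alpha_v\beta_v)$. Then
\begin{equation}\label{eq:Q}
Q_\theta(p_v)=(\theta-\alpha_v)(\theta-\beta_v),
\end{equation}
so we may take $R_i=\{Q_{\theta_i}\le0\}$.

\emph{Squares.} Take $p_v=(\alpha_v,\beta_v)$ and
\[
R_i=[\theta_i-m,\theta_i]\times[\theta_i,\theta_i+m],
\]
and scale by $1/m$.

\emph{Disks.} Let $R_i$ have center $(\theta_i,0)$ and radius $m$. Take $p_v=(x_v,y_v)$, where $y_v$ is $\sqrt{m^2-h_v^2}$ rounded down to a multiple of $1/(4m)$. Then
\[
h_v^2\le m^2-y_v^2<h_v^2+\tfrac12 .
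\]
If $\theta_i\in I_v$, then $(\theta_i-x_v)^2\le h_v^2$, so $p_v\in R_i$. Otherwise $(\theta_i-x_v)^2\ge(h_v+\frac12)^2\ge h_v^2+\frac34$, so $p_v\notin R_i$. Again scale by $1/m$.

Since internal nodes have at least two children, distinct nodes have distinct intervals. Their points lie in different sets of ranges and are therefore distinct.
\end{proof}

\begin{theorem}[Reduction]
\label{thm:red}
Given $G$ and integers satisfying~\eqref{eq:param}, one can construct in time $\exp(O(\Phi))$ a balanced FGHS instance with ranges in $\mathcal F$ such that $t\le\ln n=O(\Phi)$ and the following hold.
\begin{enumerate}
\item[(a)] If $\val(G)=1$, some fair hitting set has exactly $b$ points of each color.
\item[(b)] If $\val(G)\le(4st)^{-2}$, every set with at most $tb$ points of each color misses a fraction at least $2^{-(sD+1)\ell-1}$ of the ranges.
\end{enumerate}
\end{theorem}

\begin{proof}
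Let $T$ have $N$ non-root nodes and $k\le N$ colors. Apply Lemma~\ref{lem:plane} and give $p_v$ the color of $v$. Enlarge each color class to exactly $N^2$ points by adding \emph{spare points} that lie in no range. For halfplanes, put them on the open segment from $(0,0)$ to $(m,m^2)$. There $y>x^2$, so every $Q_\theta$ is positive.

We have $n=kN^2\le N^3$ and $\ln N\ge D\ge t$, which together with Lemma~\ref{lem:size} gives the bounds on $n$. A set of points misses $R_i$ exactly when the corresponding set of nodes leaves leaf $i$ open. Part (b) is thus Lemma~\ref{lem:sound}. For (a), take the cut of Lemma~\ref{lem:complete} and fill each color up to $b$ points.
\end{proof}

\begin{remark}
These instances are always feasible, with $\OPT\le kN$. Every multiple of $k$ up to $N\cdot\OPT$ satisfies the feasibility convention, and $N\ge n^{1/3}$. So the $O(\log\OPT)$ guarantee of~\cite{zhou} applies to them.
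\end{remark}

\subsection{Consequences for Fair Geometric Hitting Set}
\label{sec:fghs}

A constant number of rounds keeps the reduction polynomial.

\begin{theorem}[NP-hardness]
\label{thm:np}
Fix $\eta\in(0,1)$. Given a balanced instance with ranges in $\mathcal F$ and an integer $b$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item Some fair hitting set has exactly $b$ points of each color.
\item Every hitting set has more than $(\ln n)^{1-\eta}\,b$ points of some color.
\end{itemize}
This holds for $b=2$, and also for instances with $b\ge\exp((\ln n)^{\eta/10})$. In particular, FGHS is NP-hard to approximate within $(\ln n)^{1-\eta}$.
\end{theorem}

\begin{proof}
Take a 3SAT formula of sufficiently large size $\nu$, and put $L=\ln\nu$. Apply Theorem~\ref{thm:mr} with $\gamma=L^{-\eta/(8\kappa)}$, and repeat the result $K=\lceil128\kappa/\eta\rceil$ times. In polynomial time this gives an instance $G$ with
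\[
\ln|E|=O(L),\qquad\ln|\Sigma|=O(L^{\eta/8}),
\]
where the constants depend on $\eta$. If the formula is satisfiable, $\val(G)=1$. Otherwise Theorem~\ref{thm:ds} gives $\val(G)\le4^{K/4}L^{-4}\le L^{-3}$. Set
\[
t=\lceil L^{1-\eta/2}\rceil,\qquad s=\lceil L^{\eta/8}\rceil,\qquad\ell=\lceil8/\eta\rceil,
\]
and let $b$ be either $2$ or $\lceil\exp(L^{\eta/8})\rceil$. Then $s^\ell\ge L\ge2t$ and $L^{-3}\le(4st)^{-2}$. Each of $s$, $\ln|\Sigma|$ and $\ln(tb)$ is $O(L^{\eta/8})$, so
\[
st\ln|\Sigma|\ln(tb)=O(L^{1-\eta/8}).
\]
Thus $\Phi=O(L)$, and the reduction of Theorem~\ref{thm:red} takes polynomial time. Since $\ln n=O(L)$, for large $\nu$ we have $t\ge(\ln n)^{1-\eta}$ and $L^{\eta/8}\ge(\ln n)^{\eta/10}$. Parts (a) and (b) of Theorem~\ref{thm:red} now give the two cases. In the first, $\OPT\le bk$. In the second, $\OPT>(\ln n)^{1-\eta}bk$.
\end{proof}

\begin{remark}[Approximate fairness]
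The second case applies to all hitting sets, fair or not. Suppose an algorithm returns a hitting set of size at most $\rho_1\OPT$ in which the share of each color is at most $\rho_2$ times its target. In the first case, its output has at most $\rho_1\rho_2b$ points of each color. So achieving $\rho_1\rho_2\le(\ln n)^{1-\eta}$ is NP-hard as well.
\end{remark}

For sharper bounds we only double the teams in each round.

\begin{lemma}
\label{lem:double}
There is a constant $C$ with the following property. For every integer $t\ge2$, a 3SAT formula of size $\nu$ can be transformed in time $\exp(O(\Psi))$, where
\[
\Psi=\ln\nu\,\ln^2t+t\ln^3t,
\]
into a balanced instance with ranges in $\mathcal F$ and $t\le\ln n=O(\Psi)$. If the formula is satisfiable, some fair hitting set has two points of each color. Otherwise, every set with at most $2t$ points of each color misses a fraction at least $\exp(-Ct\ln^2t)$ of the ranges.
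\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:mr} with $\gamma=1/8$, and repeat the result $K=\lceil8\log_2(8t)\rceil$ times. Then $\ln|E|=O(\ln\nu\ln t)$ and $\ln|\Sigma|=O(\ln t)$. An unsatisfiable formula gives value at most $2^{-K/4}\le(8t)^{-2}$. Use Theorem~\ref{thm:red} with $b=s=2$ and $\ell=\lceil\log_2(2t)\rceil$. Here $\Phi=O(\Psi)$ and $(sD+1)\ell+1=O(t\ln^2t)$.
\end{proof}

\begin{theorem}[Nearly tight ratio]
\label{thm:quasi}
There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O((\log\log n)^2)})$, no polynomial-time algorithm approximates FGHS on balanced instances with ranges in $\mathcal F$ within
\[
\frac{c\ln n}{(\ln\ln n)^3}.
\]
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:double} with $t=\lceil\ln\nu/\ln\ln\nu\rceil$. Then
\[
\Psi=O(t\ln^3t)=O\bigl(\ln\nu\,(\ln\ln\nu)^2\bigr).
\]
From $t\le\ln n=O(t\ln^3t)$ we get $t\ge c\ln n/(\ln\ln n)^3$ for an absolute constant $c>0$. A satisfiable formula gives $\OPT\le2k$, and an unsatisfiable one gives $\OPT>2tk$. An algorithm with the stated ratio would therefore decide 3SAT in time $\nu^{O((\log\log\nu)^2)}$.
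\end{proof}

One may also fix the budget and ask how many ranges must be missed. By~\eqref{eq:lp}, a target-stratified sample of size $\lambda=t\cdot\OPT$ misses a given range $R$ with probability at most
\[
\prod_{c=1}^k\Bigl(1-\frac{z(R\cap X_c)}{\tau_cf}\Bigr)^{\tau_c\lambda}\le e^{-\lambda z(R)/f}\le e^{-t}.
\]
The exponent is optimal up to a factor $O(\log^2t)$.

\begin{theorem}[Fraction of missed ranges]
\label{thm:miss}
There is a constant $C$ such that, for every fixed integer $t\ge2$, the following task is NP-hard. Given a balanced instance with ranges in $\mathcal F$, find a fair set of size at most $t\cdot\OPT$ that misses less than a fraction $\exp(-Ct\ln^2t)$ of the ranges.
\end{theorem}

\begin{proof}
For fixed $t$, the reduction of Lemma~\ref{lem:double} is polynomial. If the formula is satisfiable, a solution of the task has at most $2t$ points of each color. If it is unsatisfiable, a solution must have more.
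\end{proof}

All three theorems apply to randomized algorithms under the corresponding assumptions about bounded-error randomized time.

\subsection{From FGHS to DP Fair $\varepsilon$-Nets}
\label{sec:net}

So far we were free to choose the workload. We now let the ranges be all halfplanes, so that the input is just a colored point set and $\varepsilon$.

\begin{theorem}[Smallest fair $\varepsilon$-net]
\label{thm:net}
The lower bounds of Theorems~\ref{thm:np} and~\ref{thm:quasi} hold for finding a smallest DP fair $\varepsilon$-net of a planar point set with respect to all halfplanes, even if all color classes have the same size.
\end{theorem}

\begin{proof}
Take the halfplane instance of Theorem~\ref{thm:red}. Add one more color class, consisting of $q_1=(0,0)$, $q_2=(m,m^2)$, and $N^2-2$ new spare points on the open segment between them. This at most doubles $n$. Set $\varepsilon=(\ell D+1)/n$. By Lemma~\ref{lem:size}, each $R_i$ contains exactly $\varepsilon n$ points. So every $\varepsilon$-net hits $R_1,\dots,R_m$. If $\val(G)\le(4st)^{-2}$, it must have more than $tb$ points of some color.

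\smallskip
\textbf{Claim.} A halfplane $H$ with at least $\varepsilon n$ points of $X$ contains $q_1$, or $q_2$, or all of $R_i\cap X$ for some $i$.

We may assume that $H$ is closed. Let $q_0=(m/2,0)$. The triangle $q_0q_1q_2$ is given by $y\ge0$, $Q_m(x,y)\ge0$ and $y\le mx$. It contains every $p_v$, by~\eqref{eq:Q} and $0\le\alpha_v<\beta_v\le m$. Hence it contains $X$, and $H$ contains one of its vertices.

Suppose that $H=\{\xi x+\zeta y\le h\}$ contains neither $q_1$ nor $q_2$. Then it contains $q_0$, so
\[
\xi m/2\le h<\min(0,\ \xi m+\zeta m^2).
\]
This gives $0<-\xi/2<\zeta m$. Dividing by $\zeta$, we can write $H=\{Q_\theta\le h'\}$ with $\theta=-\xi/(2\zeta)\in(0,m)$. Choose $i\in[m]$ with $\theta\in[i-1,i]$.

If $h'\ge0$, then by~\eqref{eq:Q} the halfplane $H$ contains $p_v$ for every non-root node $v$ on the path to leaf $i$. So $R_i\cap X\subseteq H$. If $h'<0$, then $H$ contains no spare point, and $p_v\in H$ implies $\alpha_v<\theta<\beta_v$. The endpoints are integers, so $[i-1,i]\subseteq I_v$ and $p_v\in R_i$. Thus $H\cap X\subseteq R_i\cap X$, and the two sets are equal because $|H\cap X|\ge\varepsilon n$. This establishes the claim.

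\smallskip
If $\val(G)=1$, take the hitting set of Theorem~\ref{thm:red}(a) and add $b$ points of the new color, including $q_1$ and $q_2$. By the claim, this is a fair $\varepsilon$-net with $b$ points of each color. The gap is again $t$, and the parameter choices of Section~\ref{sec:fghs} apply unchanged.
\end{proof}

\subsection{Intervals on a Line}
\label{sec:line}

In fair geometric set cover~\cite{dsa}, the sets are colored, and one seeks a smallest fair subfamily that covers the given points.

\begin{corollary}
\label{cor:cover}
The lower bounds of Theorems~\ref{thm:np} and~\ref{thm:quasi} hold for fair covering of points on a line by a subfamily of $n$ colored intervals.
\end{corollary}

\begin{proof}
A family of intervals $I_v$ covers $\theta_1,\dots,\theta_m$ exactly when its nodes form a cut. Pad the color classes with intervals that cover no point, as in Theorem~\ref{thm:red}.
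\end{proof}

Hitting intervals is much easier, so the plane is the lowest dimension in which our bounds for FGHS can hold. This follows from the standard slot rounding of Shmoys and Tardos~\cite{st}.

\begin{lemma}
\label{lem:line}
Under the feasibility convention, FGHS for points and intervals on a line has a polynomial-time $2$-approximation.
\end{lemma}

\begin{proof}
Solve~\eqref{eq:lp}. Let $\lambda$ be the least integer with $\lambda\ge f$ for which all $\tau_c\lambda$ are integers. Then $\lambda\le\OPT$. Divide $[0,f]$ into consecutive segments $J_p$ of length $z_p$, in the order of the points. A \emph{slot} is an interval $[i/2,(i+1)/2]\subseteq[0,f]$ with $i$ an integer. The segments of the points of a range form an interval of length at least $1$, which contains a slot.

Assign each slot $B$ to each point $p$ to the extent $2|B\cap J_p|$. Every slot is fully assigned, and color $c$ receives at most $2\tau_c\lambda$. By integrality of flows, each slot $B$ can choose one point $p$ with $|B\cap J_p|>0$ so that color $c$ is chosen at most $2\tau_c\lambda$ times. The chosen points hit every range. Fill each color up to $2\tau_c\lambda$ points.
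\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Prescribed group ratios remove almost all of the advantage that planar geometry offers for hitting sets. Halfplanes, which can be hit optimally without fairness, become NP-hard to approximate within $(\ln n)^{1-\eta}$. The guarantee of target-stratified sampling, which uses only the VC dimension, is therefore close to the best possible for halfplanes, disks and rectangles.

A factor $O((\log\log n)^3)$ still separates Theorem~\ref{thm:quasi} from the upper bound of~\cite{zhou}, and we do not know whether that theorem holds assuming only $\mathrm P\ne\mathrm{NP}$. Our instances also have many groups, so they leave open the best ratio for disks when the number of groups is a constant.

\end{document}
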